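# A Speed Limit for Bayesian Invariance Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2025) proposed a posterior over invariant features and showed that it contracts exponentially, with an exponent $\mu_{\min}$ that measures the heterogeneity of the environments. We ask how heterogeneous $E$ environments of one causal system can be. The answer depends on a single number $\tau$, defined by a fractional covering problem on the causal graph. Every choice of mechanisms and interventions has $\mu_{\min}\le(\log E)/\tau$. This is the exact optimum when the ancestors of the outcome have a common root. On every graph it is tight within a factor of three, and within a factor tending to one as $E$ grows. We allow hidden causes and restricted intervention targets, and we show that the worst-case second-order loss has order $(\log\log E)/\tau$. When all features are parents of the outcome, linear Gaussian environments asymptotically attain the limit. Mean shifts alone attain its integer counterpart, which can be smaller by a factor logarithmic in the number of features.

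## 1 Introduction

Invariant prediction uses data from several environments to find the features whose relationship with an outcome does not change (Peters et al., 2016). Its guarantees require the environments to differ enough. They typically take the amount of difference as a given parameter.

Wu et al. (2025) give this parameter a canonical form. For each candidate set $z$ of features, they compare the conditional law of the outcome within an environment with the conditional law in the pooled data. The average divergence is $\mu(z)$. Their posterior contracts at a rate set by $\mu_{\min}$, the smallest divergence of a wrong candidate.

How large can $\mu_{\min}$ be? Stronger interventions do not settle the question. The quantity $\mu(z)$ is the information about the environment label that the outcome adds to the selected features. If the environments are so different that those features already reveal the label, the outcome adds nothing. Each parent of the outcome must therefore carry information that the other parents lack, and the label has only $\log E$ nats to distribute.

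In this work, we determine how far that information can be stretched. Several parents can be indispensable for the same piece of information, but only when the causal graph ties them together. Finding the best allocation is a linear program. Earlier work is discussed in Appendix A.

Our contributions are the following:

1. We determine the best contraction exponent of a causal graph, exactly for rooted graphs and to first order for all graphs. The limit also binds nonparametric tests of invariance.
2. We determine the order of the worst-case second-order term.
3. We show that linear Gaussian environments are governed by the fractional domination number, and mean shifts by the integer domination number.
4. We find the exact optimum for the fitted linear posterior with two mean-shifted environments.

## 2 Model

### 2.1 The invariance posterior

The data $\mathcal D$ consist of $n$ independent draws from each of $E\ge2$ distributions $p_e(x,y)$, with $x\in\mathbb R^p$. We identify a selector $z$ with a subset of $[p]$, and we write $L:=\log E$. Taking the label $e$ uniform on $[E]$ defines the pooled conditional $p(y\mid x^z)$. The posterior of Wu et al. (2025) is

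$$p(z\mid\mathcal D)\propto p(z)\prod_{e=1}^E\prod_{i=1}^n\frac{p(y_{ei}\mid x^z_{ei})}{p_e(y_{ei}\mid x^z_{ei})}.\tag{1}$$

We assume that the prior has full support. Their heterogeneity measure is a conditional mutual information:

$$\mu(z):=\mathbb E\,\mathrm{KL}\big(p_e(y\mid x^z)\,\|\,p(y\mid x^z)\big)=H(e\mid x^z)-H(e\mid x^z,y).\tag{2}$$

### 2.2 Designs on a causal graph

A *structure* $G$ is a directed acyclic graph together with a set $T\subseteq[p]$ of intervention targets. The vertices are the features, the outcome, and any number of hidden root variables. Hidden variables point neither to $y$ nor to a child of $y$. Let $P\neq\emptyset$, $A$ and $D$ be the features that are parents, ancestors and descendants of $y$.

A *design* on $G$ is a structural causal model with independent noises in which only the mechanisms of features in $T$ depend on $e$.

We call $z$ *wrong* if it omits a parent or contains a descendant. All other selectors are invariant in every design. Define

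$$\mu_{\min}:=\min_{z\text{ wrong}}\mu(z),\qquad \mu^*(G,E):=\sup_{\text{designs on }G}\mu_{\min}.$$

If the invariant selector is unique, as Wu et al. assume, then every $z\ne P$ is wrong and $\mu_{\min}$ agrees with their definition. The next standard fact explains its role.

**Proposition 1.** *Fix a design.*

1. *As $n\to\infty$, almost surely $-\frac1{nE}\log p(z\text{ is wrong}\mid\mathcal D)\to\mu_{\min}$.*
2. *Suppose a test has level $\alpha<1/4$ under all distributions for which $z$ is invariant. If it rejects with probability at least $1/2$ under the design, then $nE\,\mu(z)\ge\frac12\log\frac1{4\alpha}$.*

The proof is in Appendix B.

### 2.3 The covering number

Join two members of $A$ when they share a hidden parent. The connected components are the *districts*. A district $K$ is *active* if it meets $T$. Its *block* $F_K$ consists of $K$ and all features that are parents of members of $K$. Without hidden variables, a block is one ancestor together with its parents.

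**Definition 1** (Covering number). Let

$$\gamma^*:=\min\Big\{\sum_{K}w_K:\ w\ge0,\ \sum_{K:\,j\in F_K}w_K\ge1\ \text{ for all }j\in P\Big\},\tag{3}$$

where $K$ ranges over active districts and $\min\emptyset=\infty$. Set $\delta=0$ if $D=\emptyset$. Otherwise set $\delta=1$ if every member of $D$ with no parent in $D$ is a target, and $\delta=\infty$ if not. The *covering number* is $\tau:=\gamma^*+\delta$.

## 3 Theory

We first treat arbitrary designs and then linear Gaussian ones. All proofs are in Appendix C. We call $G$ *rooted* if one member of $A$ is an ancestor of all the others.

**Theorem 1** (Speed limit). *For every structure $G$ and every $E\ge2$,*

$$\frac{\max\{L/3,\ L-\log(1+L)-1\}}{\tau}\ \le\ \mu^*(G,E)\ \le\ \frac{L}{\tau}.$$

*If $G$ is rooted, then $\mu^*(G,E)=L/\tau$. These statements remain true if the outcome mechanism is fixed in advance as $y=\beta^\top x^P+\varepsilon$, with nonzero coefficients and any noise that has a density.*

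The upper bound assumes nothing about the form of the mechanisms or the strength of the interventions. By Proposition 1, the posterior mass of the wrong selectors cannot decay at a faster exponential rate than $\exp(-nEL/\tau)$. Likewise, nonparametric tests that reject each wrong selector with probability at least $1/2$ need

$$nE\ \ge\ \frac{\tau}{2\log E}\,\log\frac1{4\alpha}.$$

A common root lets the blocks coordinate which of them carries the label in each observation. Without coordination, a loss of order $\log L$ can be unavoidable.

**Theorem 2** (Second-order term). *Let $G_k$ have $k$ features, all of them parents and targets, with no other edges and no hidden variables, so that $\tau=k$. For every $E\ge2$,*

$$\limsup_{k\to\infty}\ k\,\mu^*(G_k,E)\ \le\ L-\tfrac1{13}\log L+3.$$

Together, the two theorems give

$$\inf_{G:\,\tau<\infty}\ \tau\,\mu^*(G,E)=\log E-\Theta(\log\log E)\qquad(E\to\infty).$$

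**Linear Gaussian environments.** Call $G$ *plain* if it has no hidden variables and all of its $k$ features are parents and targets. The blocks are then $F_i=\{i\}\cup\mathrm{pa}(i)$, and $\tau=\gamma^*$ is the fractional domination number of the feature graph. The domination number $\gamma$ is the value of (3) with integer weights.

Fix the outcome mechanism $y=\beta^\top x+\mathcal N(0,\sigma^2)$, with all $\beta_j\ne0$ and $\sigma>0$. A *linear Gaussian design* has linear mechanisms and nondegenerate Gaussian noises in each environment. It is a *shift design* if only the intercepts depend on $e$.

**Theorem 3** (Mechanism changes and mean shifts). *For plain $G$,*

$$\sup_{\text{linear Gaussian designs}}\mu_{\min}=\frac{L}{\gamma^*}+O(1),\qquad \sup_{\text{shift designs}}\mu_{\min}=\frac{L}{\gamma}+O(1),$$

*where the error terms are bounded by constants that depend only on $G$.*

Linearity and Gaussianity thus cost nothing to first order. Restricting the interventions to shifts costs exactly the integrality gap of (3).

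**The fitted linear posterior.** In their experiments, Wu et al. replace both conditionals in (1) by linear Gaussian fits. For a shift design, the corresponding population discrepancy is

$$\bar\mu(z)=\tfrac12\log\big(\bar s^2(z)/s^2(z)\big).$$

Here $\bar s^2(z)$ and $s^2(z)$ are the least-squares residual variances of $y$ on $x^z$, pooled and within an environment. The pooled fit is misspecified, so Theorem 1 does not bound $\bar\mu$. The same linear program controls it nevertheless.

**Theorem 4** (Fitted posterior). *Let $G$ be plain with $E-1<\gamma^*$. Every shift design satisfies*

$$\min_{z\ne P}\bar\mu(z)\ \le\ \frac12\log\frac{\gamma^*}{\gamma^*-E+1}.$$

*For $E=2$, the right side is the supremum over shift designs.*

## 4 Examples

**The shape of the graph matters.** Let $k\ge2$ features all be parents and targets.

| Relations among the parents | $\tau$ |
|---|---|
| None | $k$ |
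| One parent causes all the others | $k-1$ |
| A chain | $\lceil k/2\rceil$ |
| One parent is caused by all the others | $1$ |
| One hidden variable causes them all | $1$ |

The chain is rooted, so its optimum is exactly $(\log E)/\lceil k/2\rceil$ for every $E$. The last row shows that confounding among the parents can raise the best exponent by a factor of order $k$. Adding targeted descendants increases $\tau$ by one, however many there are.

**Shifts can be much weaker than mechanism changes.** Take a plain structure with one sink and $2r$ middle features that point to it. For each $r$-subset of the middle features, add a source that points to that subset. Weight $1$ on the sink and $1/r$ on each middle feature gives $\gamma^*\le3$. A dominating set with $a\le r$ middle features must contain at least $\binom{2r-a}{r}\ge r-a+1$ sources, so $\gamma>r$. The ratio $\gamma/\gamma^*$ therefore reaches order $\log k$, which is the largest possible order (Lovász, 1975).

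**Intervening everywhere can be exponentially bad.** Take $k$ independent unit-variance Gaussian parents and two environments that differ by a shift of $a$ in every parent. Let $z$ omit one parent. From (2) and $\log(1+u)\le\sqrt u$,

$$\mu_{\min}\le H(e\mid x^z)\le\int\sqrt{p_1(x^z)\,p_2(x^z)}\,dx^z=\exp\{-(k-1)a^2/8\}.$$

The best design on the same graph has an exponent of order $1/k$.

## 5 Discussion

We have shown that the heterogeneity driving the invariance posterior is limited by the causal graph, and that a covering program gives the limit. The bound applies to every design, including those supplied by nature. The designs that attain it use knowledge of the graph and extreme scales. They prove sharpness and are not proposed as practical experiments.

Three questions remain open: (1) the coefficient of $\log\log E$, which we place between $1/13$ and $1$; (2) the exact optimum in Theorem 4 for $E>2$; and (3) the case $\tau=\infty$, where some wrong selector is always invariant and one could ask for the best exponent against the others.

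## A Related works

The posterior (1), the measure (2) and the contraction rate in terms of $\mu_{\min}$ are due to Wu et al. (2025). Fan et al. (2023) and Zhang et al. (2026) prove selection guarantees for linear models under separation conditions. These results take the separation as given, whereas we determine how large it can be.

The closest impossibility results are those of Goddard et al. (2022, 2023). They use Gaussian channel arguments to bound the error of invariant prediction in a linear model, in terms of a fixed design matrix or a power constraint. Our limit needs neither linearity nor a power constraint, depends on the causal graph, and is matched by constructions. Gamella and Heinze-Deml (2020) study policies for choosing interventions. Heinze-Deml et al. (2018) observed in simulations that intervening on all features need not maximize power. The last example of Section 4 is related to the loss of overlap in high dimensions (D'Amour et al., 2021).

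Several ingredients come from information theory. For the edgeless graph $G_k$, our upper bound follows from Han's (1978) inequality for a mixture of product measures, a setting studied by Austin (2018). Fractional covers appear in other entropy inequalities (Madiman and Tetali, 2010). We split a message along a tree as in Chaum (1988), and Rauh (2017) uses secret sharing to prescribe information quantities. The Markov property in Lemma 1 is the ordered local property of Richardson (2003).

## B Additional details for Section 2

**Proof of Proposition 1.** By the strong law, the logarithm of the product in (1), divided by $nE$, converges to $-\mu(z)\le0$. The limit is $0$ at $z=P$. There are finitely many selectors, so part 1 follows.

For part 2, let $q_e:=p_e(x^z)\,p(y\mid x^z)\,p_e(x^{-z}\mid x^z,y)$. The selector $z$ is invariant under $(q_e)$. The divergence from the law of $\mathcal D$ under $(p_e)$ to its law under $(q_e)$ is $nE\mu(z)$. By data processing, this is at least the divergence from $\mathrm{Bernoulli}(1/2)$ to $\mathrm{Bernoulli}(\alpha)$, which is at least $\frac12\log\frac1{4\alpha}$. ∎

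## C Additional theory and proofs

### C.1 Preliminary lemmas

Order $A$ topologically, and let $x_{<i}$ denote the members of $A$ before $i$. Put $d_i:=I(x_i;e\mid x_{<i})$ and $d_K:=\sum_{i\in K}d_i$. By the chain rule, $\sum_Kd_K=I(x^A;e)$.

**Lemma 1.** *In every design, $d_K=0$ for inactive $K$. For each $j\in P$,*

$$\mu(A\setminus j)\ \le\ I(x_j;e\mid x^{A\setminus j})\ \le\sum_{K:\,j\in F_K}d_K.$$

**Proof.** Regard $e$ as a root that points to $T$. Let $i\in K$, and let $C$ be the members of $F_K$ before $i$. We claim that

$$x_i\perp x_{<i}\mid(x^C,e),\qquad\text{and}\qquad x_i\perp(x_{<i},e)\mid x^C\ \text{ if }K\text{ is inactive}.\tag{4}$$

An open path violating (4) visits no feature other than $i$ and earlier members of $A$. Follow it from $i$. As long as it alternates between features and hidden variables, its features lie in $K$. It cannot end in this way, because the earlier members of $K$ lie in $C$. The first edge of another kind has its tail in $C$ or at $e$, and the latter requires $K$ to be active. This tail is a conditioned non-collider, so the path is blocked. This proves (4), and hence $d_K=0$ for inactive $K$.

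Since $y\perp e\mid x^A$,

$$\mu(A\setminus j)\le I(y,x_j;e\mid x^{A\setminus j})=I(x_j;e\mid x^{A\setminus j})=I(x^A;e)-I(x^{A\setminus j};e).$$

Write $I(x^{A\setminus j};e)=\sum_{i\ne j}I(x_i;e\mid x'_{<i})$, where $x'_{<i}$ is $x_{<i}$ without $x_j$. For $i<j$ the term is $d_i$. If $i>j$ lies in a district $K$ with $j\notin F_K$, then (4) gives $I(x_i;x_j\mid e,x'_{<i})=0$. Therefore

$$I(x_i;e\mid x'_{<i})=I(x_i;e,x_j\mid x'_{<i})\ge d_i.$$

The remaining terms are nonnegative. Thus $I(x^{A\setminus j};e)\ge\sum_{K:\,j\notin F_K}d_K$. ∎

The second lemma says that repeated observations cannot deliver information at a constant rate until the label is exhausted.

**Lemma 2.** *Let $L\ge1$, and let $m$ be the power of two in $[L,2L)$. If $U_1,\dots,U_m$ are i.i.d. given $e$, then*

$$\Delta:=L-m\,I(U_m;e\mid U_{<m})\ \ge\ \tfrac1{13}\log L-3.$$

**Proof.** *Step 1: entropy identities.* Put $H_r:=H(e\mid U_{\le r})$ and $a_r:=H_{r-1}-H_r$. Conditional independence and exchangeability give

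$$a_r-a_{r+1}=I(U_r;U_{r+1}\mid U_{<r})\ge0,\qquad \Delta=H_m+\sum_{r\le m}(a_r-a_m).$$

Hence $0\le H_m\le\Delta$. Since $a_m\le L/m\le1$, also $H_{m-1}\le\Delta+1$. As $a_r$ is nonincreasing,

$$I(U_r;U_{r+1}\mid U_{<r})\le a_r-a_m\le\Delta/r.\tag{5}$$

For disjoint index sets $S$ and $S'$, we have $I(U_S;U_{S'})=\sum_{r\le|S'|}(a_r-a_{r+|S|})\le\Delta$.

*Step 2: the label is hard to guess until near the end.* Let $B:=\exp(\Delta+1)\ge\Delta+2$, and let $\|\cdot\|$ denote expected absolute value. Define $\imath(S):=\log(E\,p(e\mid U_S))$. For disjoint $S$ and $S'$,

$$\imath(S)+\imath(S')-\imath(S\cup S')=\log\frac{p(U_S,U_{S'})}{p(U_S)\,p(U_{S'})}.$$

Call this variable $X$. Then $\mathbb EX\le\Delta$ and $\mathbb E\exp(-X)\le1$, so $\|X\|\le\Delta+2\le B$. Also $\|L-\imath([m])\|=H_m\le B$.

Let $f_s:=\mathbb E[\imath([s])\mid e]$. These bounds give $\|f_{2s}-2f_s\|\le B$ and $\|f_m-L\|\le B$. For a power of two $s\le m/2$, telescoping $f_s/s$ over $s,2s,\dots,m$ yields $\|f_s-sL/m\|\le2B$.

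Let $S$ be the last $s$ indices and $S'$ the others. Then $\|\imath(S)+\imath(S')-L\|\le2B$. Centering this variable given $e$ at most doubles its norm. The two summands are independent given $e$, so Jensen's inequality gives $\|\imath(S)-f_s\|\le4B$. Therefore $Z:=L-\imath(S')$ satisfies $\|Z-sL/m\|\le8B$.

Define $g_r:=\mathbb E\,p(e\mid U_{\le r})$. Since $sL/m\ge s/2$, Markov's inequality gives

$$g_{m-s}=\mathbb E\exp(-Z)\le\Pr(Z\le s/4)+\exp(-s/4)\le36B/s.$$

By Jensen's inequality, $g_{m-1}\ge\exp(-H_{m-1})\ge1/B$.

Take $s$ to be the power of two in $[72B^2,144B^2)$. If $s>m/2$, then $L\le288B^2$, which implies (7) below. Otherwise $g_{m-s}\le1/(2B)$, and some $r$ with $m/2<r<m$ satisfies

$$g_r-g_{r-1}\ge\frac1{2Bs}\ge\frac1{288B^3}.\tag{6}$$

*Step 3: two useful observations are dependent.* Condition on $U_{<r}$, and let $\pi$ be the resulting law of $e$. Draw one guess from the posterior given $U_r$, and another from the posterior given $U_{r+1}$. Given $e$, the guesses are i.i.d. with some law $M(e,\cdot)$, and each has marginal law $\pi$. Their probability of agreement exceeds its value for independent $U_r,U_{r+1}$ by

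$$\sum_{e,e'}\pi_e\big(M(e,e')-\pi_{e'}\big)^2\ \ge\ \Big(\sum_e\pi_e\big(M(e,e)-\pi_e\big)\Big)^2.$$

The sum inside the last square has mean $g_r-g_{r-1}$. Pinsker's and Jensen's inequalities give $I(U_r;U_{r+1}\mid U_{<r})\ge2(g_r-g_{r-1})^4$. With (5) and (6), this yields $2B/m\ge2(288B^3)^{-4}$, so

$$L\le288^4B^{13}.\tag{7}$$

Taking logarithms proves the lemma, since $1+\frac4{13}\log288<3$. ∎

### C.2 Proof of Theorem 1 on the speed limit

**Upper bound.** We may assume $\mu_{\min}>0$. By Lemma 1, the weights $d_K/\mu_{\min}$ are feasible in (3). Hence

$$\gamma^*\mu_{\min}\le I(x^A;e)\le L,$$

which settles $\delta=0$. For any $l\in D$,

$$\mu_{\min}\le\mu(A\cup l)\le H(e\mid x^A)=L-I(x^A;e).$$

Adding the two bounds settles $\delta=1$.

If $\delta=\infty$, some $l\in D\setminus T$ has no parent in $D$. It is a child of $y$, so it has no hidden parent. With $N=[p]\setminus D$, we get $(y,x_l)\perp e\mid x^N$. Thus $\mu(N\cup l)=0$, contradicting $\mu_{\min}>0$.

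**Lower bounds.** Assume $\tau<\infty$, and let $w$ be optimal in (3). In each active district $K$, one target generates a message $W_K\subseteq[E]$, viewed as an element of $\mathbb F_2^E$. Every ancestor also stores a public variable $J$, independent of $e$. We specify these in Step 4.

*Step 1: splitting the messages.* Choose a spanning tree of $K$ whose edges join features with a common hidden parent. Attach each $j\in(F_K\cap P)\setminus K$ as a leaf to one of its children in $K$. Give each tree edge an independent uniform key in $\mathbb F_2^E$, drawn by the hidden parent or by the attached leaf.

The *share* of a vertex is the sum of its incident keys, plus $W_K$ at the chosen target. An attached leaf's share is its key, so each vertex can read the keys it needs from its parents. The map from keys to shares is a bijection onto the share vectors with sum $W_K$. Hence all the shares determine $W_K$, while any proper subset is uniform whatever $W_K$ is.

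*Step 2: the ancestors and the outcome.* Each ancestor stores $J$ and its own shares. For each $i\in A\setminus P$, one child of $i$ in $A$ also stores a copy of $x_i$. Every share then appears in $x^P$, and the shares of a parent $j$ appear only in $x_j$. Features outside $A\cup D$ are constant.

Each ancestor takes finitely many values, which we label by digits in a common base $b$. For $j\in P$, encode the value as $x_j=Rb^{\,j}\cdot(\text{digit})/\beta_j$, with $R$ large. Then $\beta^\top x^P\in R\mathbb Z$ determines $x^P$. By Fano's inequality, $H(x^P\mid y)\to0$ as $R\to\infty$.

*Step 3: the descendants.* The variable $y\bmod R=\varepsilon\bmod R$ is atomless and independent of $(e,x^A)$. Some function $\xi$ of it is therefore uniform on $\mathbb Z_E$. Each member of $D$ with no parent in $D$ is a target and a child of $y$, and it outputs $\xi+e\bmod E$. Every other descendant copies a parent in $D$.

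Let $W$ consist of $J$ and all the messages. Let $W_{-j}$ consist of $J$ and the messages $W_K$ with $j\notin F_K$. Suppose $z$ omits $j\in P$. It then lacks a share of every message with $j\in F_K$. The law of $x^z$ given $(e,W)$ thus depends only on $W_{-j}$, and (2) gives

$$\mu(z)\ge H(e\mid W_{-j})-H(e\mid W)-o(1)\qquad(R\to\infty).\tag{8}$$

If $z$ contains a descendant, then $(x^z,y)$ determines $e$, while $x^z\perp e\mid W$. Hence

$$\mu(z)\ge H(e\mid W).\tag{9}$$

*Step 4a: messages for a rooted structure.* The root draws $J$ with $\Pr(J=K)=w_K/\tau$ and $\Pr(J=0)=\delta/\tau$. Every other ancestor copies $J$ from a parent. Set $W_K=\{e\}$ if $J=K$, and $W_K=[E]$ otherwise. Then

$$H(e\mid W)=L\delta/\tau,\qquad H(e\mid W_{-j})\ge L(\delta+1)/\tau.$$

Inequalities (8) and (9) give $\mu^*\ge L/\tau$.

*Step 4b: messages for any structure.* Let $J$ be constant. Fix $t>0$, and put $\theta=t/\tau$. The message $W_K$ contains $e$, and it contains each other label independently with probability $\exp(-\theta w_K)$. The messages are independent given $e$.

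Given any collection of messages, $e$ is uniform on their intersection. If the collection has total weight $v$, the conditional entropy is $h(\theta v)$, where

$$h(s):=\mathbb E\log(1+N_s),\qquad N_s\sim\mathrm{Binomial}\big(E-1,\exp(-s)\big).$$

View $N_s$ as a death process in which each individual dies at rate one. Then

$$\psi(s):=-h'(s)=\mathbb E\big[N_s\log(1+1/N_s)\big],$$

with integrand $0$ at $N_s=0$. The integrand increases with $N_s$, so $\psi$ is nonincreasing. Since $\theta\gamma^*\le t$,

$$H(e\mid W_{-j})-H(e\mid W)\ge h(\theta\gamma^*-\theta)-h(\theta\gamma^*)\ge\theta\psi(t).$$

If $\delta=1$, then also $H(e\mid W)=h(t-\theta)\ge h(t-\theta)-h(t)\ge\theta\psi(t)$. By (8) and (9), $\mu^*\ge t\psi(t)/\tau$.

For $t=L$, we have $\Pr(N_t\ge1)=1-(1-1/E)^{E-1}\ge1/2$. Thus $\psi(t)\ge(\log2)/2>1/3$.

For $t=L-\log(1+L)$, use $N\log(1+1/N)\ge1-1/(N+1)$ and

$$\mathbb E\frac1{N_t+1}\le\frac{\exp(t)}E=\frac1{1+L}.$$

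This gives $t\psi(t)\ge t-t/(1+L)\ge t-1$. ∎

### C.3 Proof of Theorem 2 on the second-order term

Theorem 1 covers $L<1$, so assume $L\ge1$ and take $m$ as in Lemma 2. Fix a design on each $G_k$. The features are independent given $e$. With Lemma 1, this gives

$$I(x_j;e\mid x^S)\ge I(x_j;e\mid x_{-j})\ge\mu_{\min}\qquad\text{whenever }j\notin S.\tag{10}$$

We approximate the features by $m$ conditionally i.i.d. observations.

For an observation $V$ and a probability vector $\alpha$ on $[E]$, the Hellinger transform is

$$\mathcal H_V(\alpha):=\int\prod_{e}p_e(v)^{\alpha_e}=E\cdot\mathbb E\prod_{e'}p(e'\mid V)^{\alpha_{e'}},$$

with $0^0=1$. It lies in $[0,1]$ and is multiplicative over conditionally independent observations. We use the classical fact that it determines the law of the posterior vector $p(\cdot\mid V)$ (Torgersen, 1991). Rational $\alpha$ suffice, by continuity on each open face of the simplex. Laws on the simplex form a compact set, and entropy is continuous. So if the transforms of two sequences of observations differ by $o(1)$ at every rational $\alpha$, the conditional entropies of $e$ also differ by $o(1)$.

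Enumerate the rational $\alpha$. Put $\ell=\lfloor k^{1/3}\rfloor$ and $b_j(\alpha)=1-\mathcal H_{x_j}(\alpha)$. For each of the first $\ell$ vectors $\alpha$, select the $\ell$ features with the largest $b_j(\alpha)$. Let $Q$ be the set of all selected features, so $|Q|\le\ell^2$.

Let $V_t$ reveal each feature outside $Q$, with its index, independently with probability $t$. Given $e$, let $U_1,\dots,U_m$ be i.i.d. copies of $V_{1/m}$, independent of $x^Q$.

Fix one of the first $\ell$ vectors $\alpha$ and an integer $r\le m$. Put $b=\max_{j\notin Q}b_j$ and $\Sigma=\frac rm\sum_{j\notin Q}b_j$. The transforms of $V_{r/m}$ and $U_{\le r}$ are

$$\prod_{j\notin Q}(1-rb_j/m)\qquad\text{and}\qquad\prod_{j\notin Q}(1-b_j/m)^r.$$

On $[0,1]$ we have $(1-u^2)\exp(-u)\le1-u\le\exp(-u)$. Both products therefore lie between $(1-b\Sigma)\exp(-\Sigma)$ and $\exp(-\Sigma)$, and they differ by at most $b$. Moreover, $\mathcal H_{x^Q}(\alpha)\le(1-b)^\ell$. The transforms of $(x^Q,V_{r/m})$ and $(x^Q,U_{\le r})$ thus differ by at most $b(1-b)^\ell\le1/\ell$.

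Apply this with $r=m-1$ and $r=m$. As $k\to\infty$,

$$\begin{aligned}I(U_m;e\mid U_{<m})&\ge I(U_m;e\mid U_{<m},x^Q)\\&=H(e\mid x^Q,V_{1-1/m})-H(e\mid x)+o(1)\\&\ge(k-\ell^2)\,\mu_{\min}/m+o(1).\end{aligned}$$

The last line applies (10) to each unrevealed feature in turn. Lemma 2 completes the proof. ∎

### C.4 Proof of Theorem 3 on linear Gaussian environments

**Lower bounds.** Rescale so that $\beta_j=\sigma=1$. For a feature $i$, a set $S$ of its parents and a number $a$, define a *star with value $a$* by

$$x_j\sim\mathcal N(0,R^2)\ \text{ independently for }j\in S,\qquad x_i=a-\sum_{j\in S}x_j+\mathcal N(0,1).$$

Its coordinates sum to $a+\mathcal N(0,1)$. If $a$ ranges over a fixed finite set, then the information about $a$ in any proper subvector tends to zero as $R\to\infty$. This is immediate when $x_i$ is omitted. When $x_j$ is omitted for some $j\in S$, it holds because $x_i$ has variance $R^2+1$ given the rest of $S$.

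*Linear Gaussian designs.* Let $w$ be optimal in (3). Partition the labels into classes $\mathcal E_i$, one for each $w_i>0$, with $|\mathcal E_i|=Ew_i/\gamma^*+O(1)$. In environment $e\in\mathcal E_i$, place a star with value $Me$ on $F_i$. Make the other features independent standard normals.

The law of $y$ does not depend on $R$, and $H(e\mid y)\to0$ as $M\to\infty$. Suppose $z$ omits $j$, and condition on the class of $e$. Letting $R\to\infty$ and then $M\to\infty$ gives

$$\liminf\mu(z)\ \ge\sum_{i:\,j\in F_i}\frac{|\mathcal E_i|}{E}\log|\mathcal E_i|\ \ge\ \frac L{\gamma^*}-O(1).$$

Theorem 1 supplies the matching upper bound.

*Shift designs.* Take an optimal integer solution of (3). Attach each unselected feature to one selected child. This partitions the features into stars indexed by $s=0,\dots,\gamma-1$.

Let $b=\lfloor E^{1/\gamma}\rfloor$, and let $\tilde e=e\bmod b^\gamma$ have base-$b$ digits $\tilde e_s$. Give star $s$ the value $Mb^s\tilde e_s$. This is a shift design with $y=M\tilde e+\mathcal N(0,\gamma+1)$.

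Each value of $\tilde e$ has probability at most $2b^{-\gamma}$. Each digit therefore has entropy at least $\log(b/2)$ given the others. A wrong selector omits part of some star. In the same limit as before, $\liminf\mu(z)\ge\log(b/2)\ge L/\gamma-\log4$.

**Upper bound for shift designs.** Standardize the structural equations. This gives an invertible matrix $V$, independent of $e$, with

$$u:=Vx\sim\mathcal N(m_e,I)\quad\text{in environment }e.\tag{11}$$

Its $j$th column $v_j$ is supported on $N_j:=\{i:j\in F_i\}$. Rescale the features so that $\|v_j\|=1$.

Any unit vectors with these supports span a space of dimension $r\ge\gamma$. Indeed, the projection onto some $r$ coordinates is injective on their span. These coordinates must meet every $N_j$, so they form an integer solution of (3).

The largest Gram determinant among $\gamma$ of the vectors is thus a positive continuous function on a compact set. Hence some set $S$ of $\gamma$ columns has a Gram matrix $\Gamma$ with $\det\Gamma\ge c$, where $c>0$ depends only on $G$.

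Write $\mathsf h$ for differential entropy. Given $(x^{-S},e)$, the vector $x^S$ is Gaussian with precision matrix $\Gamma$, whose diagonal entries are $1$. Therefore

$$\sum_{j\in S}\mathsf h(x_j\mid x_{-j},e)=\mathsf h(x^S\mid x^{-S},e)+\tfrac12\log\det\Gamma.$$

The chain rule gives $\sum_{j\in S}\mathsf h(x_j\mid x_{-j})\le\mathsf h(x^S\mid x^{-S})$. Subtracting and using Lemma 1,

$$\gamma\,\mu_{\min}\le\sum_{j\in S}I(x_j;e\mid x_{-j})\le I(x^S;e\mid x^{-S})-\tfrac12\log c\le L-\tfrac12\log c.\qquad∎$$

### C.5 Proof of Theorem 4 on the fitted posterior

**Upper bound.** Use (11) with unit columns. The pooled covariance of $u$ is $I+C$, where $C=\mathrm{Cov}(m_e)$ has rank at most $E-1$. Let $\Pi$ be the orthogonal projection onto the range of $C$. Then $(I+C)^{-1}\succeq I-\Pi$.

The weights $\Pi_{ii}$ are nonnegative and sum to at most $E-1$. By the definition of $\gamma^*$, some $j$ has $\sum_{i\in N_j}\Pi_{ii}\le(E-1)/\gamma^*$. The largest eigenvalue of a positive semidefinite matrix is at most its trace. Applied to the submatrix on $N_j$, this gives $v_j^\top\Pi v_j\le(E-1)/\gamma^*$.

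The residual variance of $x_j$ on $x_{-j}$ is $1$ within an environment. In the pooled data it is

$$\rho=\frac1{v_j^\top(I+C)^{-1}v_j},\qquad 1\le\rho\le\frac{\gamma^*}{\gamma^*-E+1}.$$

For $z=P\setminus j$, we conclude that $\bar s^2(z)/s^2(z)=(\beta_j^2\rho+\sigma^2)/(\beta_j^2+\sigma^2)\le\rho$.

**Sharpness for $E=2$.** Fix $\eta>0$. By perturbing $(\sqrt{w_i/\gamma^*})_i$, choose a unit vector $m$ with positive entries such that

$$r_j:=\sum_{i\in N_j}m_i^2\ge1/\gamma^*-\eta\qquad\text{for all }j.$$

Set $V_{ij}=\beta_jm_i/(\lambda r_j)$ for $i\in N_j$, and $V_{ij}=0$ otherwise. This matrix is triangular in a topological order, with nonzero diagonal. Hence $u=Vx\sim\mathcal N(\zeta m,I)$, with $\zeta=\pm a$ in the two environments, defines a shift design. Since $m^\top v_j=\beta_j/\lambda$, we have $y=\lambda m^\top u+\varepsilon$.

Fix $z\ne P$. Now let $\Pi$ project onto the span of $\{v_j:j\notin z\}$. Then $x^z$ and $(I-\Pi)u$ are linear functions of each other. For any $j\notin z$,

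$$r:=\|\Pi m\|^2\ge(m^\top v_j)^2/\|v_j\|^2=r_j.$$

Write $u=\zeta m+g$ with $g$ standard normal. Then

$$m^\top u=m^\top(I-\Pi)u+r\zeta+m^\top\Pi g.$$

The last term has variance $r$ and is independent of $(\zeta,x^z)$. The pooled least-squares residual variance of $\zeta$ on $(I-\Pi)u$ is $a^2/(1+a^2(1-r))$. Thus

$$s^2(z)=\lambda^2r+\sigma^2,\qquad \bar s^2(z)=s^2(z)+\frac{\lambda^2r^2a^2}{1+a^2(1-r)}.$$

As $\lambda\to\infty$ and then $a\to\infty$, the ratio $\bar s^2(z)/s^2(z)$ tends to $1/(1-r)$, read as $\infty$ if $r=1$. This limit is at least $1/(1-1/\gamma^*+\eta)$ for each of the finitely many wrong $z$. Letting $\eta\to0$ completes the proof. ∎
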